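# Two-step inertial method without demiclosedness for the split common null point problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okeke, Adamu, Promkam and Sunthrayuth proved weak convergence of a two-step inertial method for the consistent split common null point problem with multiple output sets. Their proof needs demiclosedness of the fixed point constraints and uniform bounds on the parameters. We add two explicit corrections to their method. These use two extra vectors and an orthonormal basis of the input space. The corrected method converges in norm for quasi-nonexpansive operators that are only closed at zero, in particular for all continuous ones. The inertial parameters may be any of those allowed in the original theorem, and the step size factors stay bounded away from 2. In this setting, convergence to a solution for all data holds if and only if one explicit series for each constraint diverges. Examples show that the original method can fail for a continuous quasi-nonexpansive operator, and that no deterministic method based on operator evaluations works if closedness is simply dropped.

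**Keywords:** Hilbert space; split common null point problem; two-step inertia; self-adaptive step size; demiclosedness; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

In what follows, $\mathcal H,\mathcal H_1,\dots,\mathcal H_t$ are real Hilbert spaces, $I$ is the identity, and $F(U)$ is the fixed point set of an operator $U$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

Let $\mathcal T_i:\mathcal H\to\mathcal H_i$ be bounded linear operators and let $\mathcal B_i:\mathcal H_i\to2^{\mathcal H_i}$ be maximal monotone, for $i=1,\dots,t$. Let $U_1,\dots,U_m:\mathcal H\to\mathcal H$ be quasi-nonexpansive. We study the problem of finding

$$x^*\in\Upsilon:=\bigcap_{j=1}^mF(U_j)\cap\bigcap_{i=1}^t\mathcal T_i^{-1}(\mathcal B_i^{-1}0),\tag{1.1}$$

and we assume that $\Upsilon\ne\emptyset$. This problem contains the split feasibility problem of Censor and Elfving [9] and the split common null point problem of Byrne, Censor, Gibali and Reich [7]. Reich and Tuyen [17] treated several output sets by a viscosity method whose step sizes do not involve $\|\mathcal T_i\|$.

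Inertial extrapolation for monotone inclusions goes back to Alvarez and Attouch [3]. Thong and Hieu [19] applied it to split fixed point problems. In 2023, Okeke, Adamu, Promkam and Sunthrayuth [15] proposed the following two-step inertial method for (1.1):

$$\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
u_n=y_n-\sum_{i}\omega_{i,n}\tau_{i,n}\mathcal T_i^*a_{i,n},\\
x_{n+1}=(1-\rho)y_n+\rho\sum_jw_jU_ju_n,
\end{cases}\tag{1.2}$$

where $\{\omega_{i,n}\}_i$ and $\{w_j\}_j$ are convex weights and

$$a_{i,n}=(I-J^{\mathcal B_i}_{r_{i,n}})\mathcal T_iy_n,\qquad
\tau_{i,n}=\rho_{i,n}\frac{\|a_{i,n}\|^2}{\|\mathcal T_i^*a_{i,n}\|^2+\eta_{i,n}}.\tag{1.3}$$

Their main result [15, Theorem 3.5] asserts that $\{x_n\}$ converges weakly to a point of $\Upsilon$. Besides restrictions on $\theta,\delta,\rho$, it uses the following hypotheses:

- **(H1)** each $I-U_j$ is demiclosed at zero;
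- **(H2)** the weights and the factors $\rho_{i,n}$ are bounded away from zero, and $\sup\rho_{i,n}<2$;
- **(H3)** $\inf r_{i,n}>0$ and $\sup\eta_{i,n}<\infty$.

Hypothesis (H3) enters through [15, Lemma 3.4].

Demiclosedness is a standard hypothesis in this subject. Its version for sequences of operators underlies the inertial results in [11, 14] and the theory of weakly regular operators in [8]. Strong convergence results of viscosity or Haugazeau type [4, 17] also use demiclosedness to identify weak cluster points. A recent multi-step inertial method for a related split problem is given in [1].

The shrinking projection method [18] avoids demiclosedness, since it works for closed quasi-nonexpansive operators [16]. However, it retains every half-space generated so far and projects onto their intersection at each step.

Conditions much weaker than (H2) and (H3) are known in two special situations. For a single maximal monotone operator, Brézis and Lions [6] proved weak convergence of the proximal point method when $\sum r_n^2=\infty$. For block-iterative projections in finite dimensions, Aharoni and Censor [2] only need the weights of each set to have a divergent sum; see also [10]. In infinite dimensions, norm convergence fails already for alternating projections onto two convex sets [12].

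**Our Contributions.** We insert two corrections into (1.2), governed by a parameter $\lambda>0$. Setting $\lambda=0$ switches them off. We allow variable weights $w_{j,n}$, assume $\sup\rho_{i,n}<2$, and impose a condition on $\theta,\delta,\rho$ that follows from the one in [15]. Our results are as follows.

- The corrected method converges in norm to a point of $\Upsilon$, with (H1) replaced by closedness at zero (Theorem 3.7). Every continuous operator has this property.
- The lower bounds in (H2) and all of (H3) are replaced by

$$\sum_{n}w_{j,n}=\infty\quad\text{for all }j,\qquad
\sum_n\omega_{i,n}\rho_{i,n}\frac{\bar r_{i,n}^{\,4}}{\bar r_{i,n}^{\,2}+\eta_{i,n}}=\infty\quad\text{for all }i,\tag{1.4}$$

  where $\bar r_{i,n}=\min\{r_{i,n},1\}$. This condition is also necessary for convergence to a solution for all data (Theorem 3.7).
- Without (H1), the method (1.2) can have no weak cluster point in $\Upsilon$, even for a continuous operator (Example 4.2). Closedness cannot simply be dropped for any deterministic method based on operator evaluations (Example 4.3).

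The main new device is an increasing *envelope* for the coordinates of the iterates. It confines the iterates, asymptotically, to a compact set that need not be known in advance. To our knowledge, this is the first method for (1.1) that needs only closedness and stores a fixed number of vectors. Coordinatewise shrinkage also yields norm convergence in the work of Daubechies, Defrise and De Mol [13]. There it comes from a penalty that is part of the problem, whereas the envelope leaves the solution set unchanged.

## 2. Preliminaries

**Definition 2.1.** Let $U:\mathcal H\to\mathcal H$ with $F(U)\neq\emptyset$.

- $U$ is *quasi-nonexpansive* if $\|Ux-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in F(U)$. Equivalently,

$$2\langle Ux-x,x-z\rangle\le-\|Ux-x\|^2.\tag{2.1}$$

- $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.
- $I-U$ is *closed at zero* if $x_n\to x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

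Closedness at zero follows from demiclosedness at zero, and also from continuity of $U$.

The resolvent of a maximal monotone operator $\mathcal B$ is $J^{\mathcal B}_r=(I+r\mathcal B)^{-1}$, $r>0$.

**Lemma 2.2.** [5, Chapters 20 and 23] *The graph of a maximal monotone operator $\mathcal B$ is norm closed. If $a=y-J_r^{\mathcal B}y$, then $a/r\in\mathcal B(y-a)$, and $\langle a,y-z\rangle\ge\|a\|^2$ for every $z\in\mathcal B^{-1}0$.*

We also use the identity

$$\Big\|\sum_k\alpha_kv_k\Big\|^2=\sum_k\alpha_k\|v_k\|^2-\sum_{k<l}\alpha_k\alpha_l\|v_k-v_l\|^2,\tag{2.2}$$

valid for finitely many real numbers $\alpha_k$ with sum $1$.

Fix an orthonormal basis $\{e_\gamma\}_{\gamma\in\Gamma}$ of $\mathcal H$, and write $x(\gamma)=\langle x,e_\gamma\rangle$. Inequalities between vectors, the absolute value $|x|$ and the positive part $x^+$ are understood coordinatewise.

**Lemma 2.3.** *If $0\le b_1\le b_2\le\cdots$ and $\sup\|b_n\|<\infty$, then $b_n\to b$ for some $b\in\mathcal H$. Moreover, $b_n\le b$ for all $n$, and the set $K=\{x:|x|\le b\}$ is norm compact.*

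*Proof.* Put $b(\gamma)=\sup_nb_n(\gamma)$. Monotone convergence gives $b\in\mathcal H$, and dominated convergence gives $b_n\to b$. For $\varepsilon>0$, choose a finite set $\Gamma_0$ with $\sum_{\gamma\notin\Gamma_0}b(\gamma)^2<\varepsilon^2$. Then $K$ lies within distance $\varepsilon$ of a bounded subset of a finite-dimensional space. So $K$ is totally bounded, and it is clearly closed. □

## 3. Main result

The parameters are subject to the following conditions.

**Assumptions 3.1.**

*(a) $\theta\ge0\ge\delta$ and $\rho\in(0,1)$. The number $s:=\theta-\delta$ satisfies $s<1$ and*

$$\rho s(1+s)<(1-\rho)(1-s)^2.\tag{3.1}$$

*(b) $w_{j,n}\ge0$, $\omega_{i,n}\ge0$, $\sum_jw_{j,n}\le1$ and $\sum_i\omega_{i,n}\le1$.*

*(c) $r_{i,n}>0$, $\eta_{i,n}>0$, and $0<\rho_{i,n}\le d$ for some $d<2$.*

Inequality (3.1) is the known one-step condition [14, (18)], with $s$ in place of the inertial parameter. Part (a) covers every choice allowed by [15, Assumptions 3.1]. Indeed, condition (b) there gives $\delta>\theta-1$, that is, $s<1$. Condition (c) there can be rewritten as

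$$\rho s(1+s)<(1-\rho)\big[(1-s)^2+4\theta\delta\big],$$

which implies (3.1) because $\theta\delta\le0$.

Put

$$\kappa_{i,n}=\omega_{i,n}\rho_{i,n}\frac{\bar r_{i,n}^{\,4}}{\bar r_{i,n}^{\,2}+\eta_{i,n}}.$$

We divide the iterations into *rounds* $[N_k,N_{k+1})$. Let $N_1=1$. Given $N_k$, let $N_{k+1}$ be the least integer $N>N_k$ such that

$$\sum_{n=N_k}^{N-1}w_{j,n}\ge1\quad\text{and}\quad\sum_{n=N_k}^{N-1}\kappa_{i,n}\ge1\qquad\text{for all }i,j.\tag{3.2}$$

If there is no such $N$, the $k$th round never ends. The rounds depend only on the parameters and can be tracked with $m+t$ running sums. There are infinitely many rounds exactly when (1.4) holds.

**Algorithm 3.2.** *Two-step inertial method with an envelope.*

***Step 1.*** *Choose $\lambda>0$ and $x_{-1},x_0,x_1,c_1,b_1\in\mathcal H$ with $b_1\ge0$. Set $n=1$.*

***Step 2.*** *With $a_{i,n}$ and $\tau_{i,n}$ given by (1.3), compute*

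$$\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
u_n=y_n-\sum_i\omega_{i,n}\tau_{i,n}\mathcal T_i^*a_{i,n},\\
q_n=u_n+\sum_jw_{j,n}(U_ju_n-u_n).
\end{cases}$$

***Step 3.*** *(Reference point.) If $n=N_k$ for some $k$, reset $R_n:=1/k$. If $\|q_n-c_n\|>R_n$, put*

$$D_n=\|q_n-c_n\|,\qquad v_n=c_{n+1}=\frac{q_n+\lambda c_n}{1+\lambda},\qquad R_{n+1}=2D_n.$$

*Otherwise put $D_n=0$, $v_n=q_n$, $c_{n+1}=c_n$ and $R_{n+1}=R_n$.*

***Step 4.*** *(Envelope.) Put*

$$b_{n+1}=b_n+\frac{(|v_n|-b_n)^+}{1+\lambda},\qquad
p_n(\gamma)=\operatorname{sgn}\big(v_n(\gamma)\big)\min\{|v_n(\gamma)|,\,b_{n+1}(\gamma)\}\quad(\gamma\in\Gamma).$$

***Step 5.*** *Put $x_{n+1}=(1-\rho)y_n+\rho p_n$. Increase $n$ by one and return to Step 2.*

With $\lambda=0$ the formulas give $p_n=q_n$. We call this the *uncorrected iteration*; for the weights of [15] it is (1.2). The corrections require no further evaluation of $U_j$, $\mathcal T_i$ or the resolvents. Step 4 will provide compactness. Step 3 will keep the iterates of each round close together.

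We use the notation

$$\Delta_n=x_n-x_{n-1},\qquad f_n=x_{n+1}-y_n=\Delta_{n+1}-\theta\Delta_n-\delta\Delta_{n-1},\qquad \sigma=1-\theta-\delta>0,$$

$$\pi_{i,n}=\frac{\|a_{i,n}\|^4}{\|\mathcal T_i^*a_{i,n}\|^2+\eta_{i,n}}.$$

The first lemma concerns Step 2. Its first inequality is the estimate used in [15, 17].

**Lemma 3.3.** *For $z\in\Upsilon$,*

$$\|u_n-z\|^2\le\|y_n-z\|^2-(2-d)\sum_i\omega_{i,n}\rho_{i,n}\pi_{i,n},\qquad
\|u_n-y_n\|^2\le2\sum_i\omega_{i,n}\rho_{i,n}\pi_{i,n}.\tag{3.3}$$

*Moreover, $\|q_n-z\|\le\|u_n-z\|$ and*

$$\sum_jw_{j,n}\|U_ju_n-u_n\|^2\le\|u_n-z\|^2-\|q_n-z\|^2+\|q_n-u_n\|^2.\tag{3.4}$$

*Proof.* By (1.3), we have $\tau_{i,n}\|a_{i,n}\|^2=\rho_{i,n}\pi_{i,n}$ and $\tau_{i,n}^2\|\mathcal T_i^*a_{i,n}\|^2\le\rho_{i,n}^2\pi_{i,n}$. Lemma 2.2 gives $\langle\mathcal T_i^*a_{i,n},y_n-z\rangle\ge\|a_{i,n}\|^2$. Hence

$$\|y_n-\tau_{i,n}\mathcal T_i^*a_{i,n}-z\|^2\le\|y_n-z\|^2-\rho_{i,n}(2-\rho_{i,n})\pi_{i,n}.$$

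The point $u_n$ is a convex combination of $y_n$ and the points $y_n-\tau_{i,n}\mathcal T_i^*a_{i,n}$. So (3.3) follows from convexity of $\|\cdot\|^2$.

Likewise, $q_n$ is a convex combination of $u_n$ and the points $U_ju_n$, which gives $\|q_n-z\|\le\|u_n-z\|$. Finally,

$$\|q_n-z\|^2=\|u_n-z\|^2+2\sum_jw_{j,n}\langle U_ju_n-u_n,u_n-z\rangle+\|q_n-u_n\|^2,$$

and (2.1) yields (3.4). □

The next lemma shows that the corrections decrease a distance in an enlarged space.

**Lemma 3.4.** *Let $z,\hat b\in\mathcal H$ with $|z|\le\hat b$. Then*

$$\|v_n-z\|^2+\lambda\|c_{n+1}-z\|^2=\|q_n-z\|^2+\lambda\|c_n-z\|^2-\frac{\lambda}{1+\lambda}D_n^2,\tag{3.5}$$

$$\|p_n-z\|^2+\lambda\|b_{n+1}-\hat b\|^2\le\|v_n-z\|^2+\lambda\|b_n-\hat b\|^2-\lambda(1+\lambda)\|b_{n+1}-b_n\|^2.\tag{3.6}$$

*Furthermore, $\|v_n-q_n\|\le D_n$, $\|c_{n+1}-c_n\|\le D_n$ and $\|p_n-v_n\|=\lambda\|b_{n+1}-b_n\|$.*

*Proof.* Equation (3.5) is trivial if $D_n=0$, and follows from (2.2) otherwise. The two bounds by $D_n$ are immediate from Step 3.

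For Step 4, fix $\gamma$. Denote the $\gamma$th coordinates of $v_n,p_n,b_n,b_{n+1},z,\hat b$ by $v,p,b,b',\zeta,\beta$, and put $h=b'-b$. If $|v|\le b$, then $h=0$ and $p=v$, so this coordinate contributes equally to both sides of (3.6).

Suppose $|v|>b$. Changing the signs of $v,p,\zeta$ if necessary, we may assume $v>0$. Then $v=b+(1+\lambda)h=b'+\lambda h$, and so $p=b'$. Expanding the squares gives

$$(v-\zeta)^2+\lambda(b-\beta)^2=(p-\zeta)^2+\lambda(b'-\beta)^2+\lambda(1+\lambda)h^2+2\lambda h(\beta-\zeta).$$

The last term is nonnegative because $\beta\ge|\zeta|$. Summing over $\gamma$ proves (3.6). In both cases $|p-v|=\lambda h$, which proves the last assertion. □

To handle the inertial terms we use an energy of the kind introduced in [3] and used in [15]. Set

$$\alpha=\frac{(1-\rho)(1-s)}{\rho},\qquad \mu=\alpha(1-s)-s(1+s).$$

Then $\mu>0$ by (3.1). For $z\in\mathcal H$, define

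$$E_n(z)=\|x_n-z\|^2-\theta\|x_{n-1}-z\|^2-\delta\|x_{n-2}-z\|^2+\alpha\|\Delta_n\|^2+|\delta|(s+\alpha)\|\Delta_{n-1}\|^2.$$

**Lemma 3.5.** *Suppose that $x_{n+1}=(1-\rho)y_n+\rho p_n$, where the vectors $p_n$ are arbitrary. There is $\nu_0>0$, depending only on $\theta,\delta,\rho$, such that $E_n(z)\ge\nu_0\|x_n-z\|^2$ and*

$$E_{n+1}(z)+\mu\|\Delta_n\|^2\le E_n(z)+\rho\big(\|p_n-z\|^2-\|y_n-z\|^2\big).\tag{3.7}$$

*Proof.* Write $\phi_n=\|x_n-z\|^2$. We have $y_n=(1+\theta)x_n-sx_{n-1}-\delta x_{n-2}$. Apply (2.2) and discard the nonpositive term $\delta(1+\theta)\|x_n-x_{n-2}\|^2$ to get

$$\|y_n-z\|^2\le(1+\theta)\phi_n-s\phi_{n-1}-\delta\phi_{n-2}+(1+\theta)s\|\Delta_n\|^2+s|\delta|\|\Delta_{n-1}\|^2.$$

Next, $\Delta_{n+1}$ is the convex combination of $f_n/(1-s)$, $\Delta_n$ and $-\Delta_{n-1}$ with weights $1-s$, $\theta$ and $|\delta|$. Therefore

$$\|\Delta_{n+1}\|^2\le\frac{\|f_n\|^2}{1-s}+\theta\|\Delta_n\|^2+|\delta|\|\Delta_{n-1}\|^2.$$

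Insert these two estimates into $E_{n+1}(z)-E_n(z)$. The terms in $\|\Delta_{n-1}\|^2$ cancel. The coefficient of $\|\Delta_n\|^2$ is

$$(1+\theta)s+\alpha\theta+|\delta|(s+\alpha)-\alpha=-\mu.$$

Thus

$$E_{n+1}(z)-E_n(z)\le\phi_{n+1}-\|y_n-z\|^2+\frac{1-\rho}{\rho}\|f_n\|^2-\mu\|\Delta_n\|^2.$$

Since $f_n=\rho(p_n-y_n)$, identity (2.2) gives

$$\phi_{n+1}+\frac{1-\rho}{\rho}\|f_n\|^2=(1-\rho)\|y_n-z\|^2+\rho\|p_n-z\|^2.$$

This proves (3.7).

For the lower bound, take $\nu_0=1$ if $\theta=0$. If $\theta>0$, then $\mu>0$ gives $\alpha>s/(1-s)\ge\theta/(1-\theta)>\theta$. By convexity,

$$\phi_{n-1}\le\frac{\alpha}{\theta}\|\Delta_n\|^2+\frac{\alpha}{\alpha-\theta}\phi_n.$$

As $\delta\le0$, it follows that $E_n(z)\ge\nu_0\phi_n$ with $\nu_0=\frac{\alpha(1-\theta)-\theta}{\alpha-\theta}>0$. □

The following lemma needs neither closedness nor (1.4).

**Lemma 3.6.** *Let Assumptions 3.1 hold, and let the sequences be generated by Algorithm 3.2.*

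*(a) If $z\in\Upsilon$ and $|z|\le\hat b$, then*

$$V_n(z,\hat b):=E_n(z)+\rho\lambda\big(\|c_n-z\|^2+\|b_n-\hat b\|^2\big)$$

*is nonincreasing in $n$.*

*(b) The sequences $\|\Delta_n\|$, $D_n$, $\|y_n-x_n\|$, $\|u_n-x_n\|$, $\|q_n-x_n\|$ and $\|p_n-x_n\|$ are square summable.*

*(c) Put $\xi_{i,n}=\|a_{i,n}\|/\bar r_{i,n}$ and $\psi_i(\xi)=\xi^4/(1+\|\mathcal T_i\|^2\xi^2)$. For all $i,j$,*

$$\sum_nw_{j,n}\|U_ju_n-u_n\|^2<\infty,\qquad\sum_n\kappa_{i,n}\psi_i(\xi_{i,n})<\infty.$$

*(d) The sequence $\{b_n\}$ converges in norm to some $b$. All $p_n$ lie in the compact set $K=\{x:|x|\le b\}$.*

*Proof.* Combining (3.3), (3.5), (3.6) and (3.7), we obtain

$$\begin{aligned}
V_n-V_{n+1}\ge{}&\mu\|\Delta_n\|^2+\rho(2-d)\sum_i\omega_{i,n}\rho_{i,n}\pi_{i,n}+\rho\big(\|u_n-z\|^2-\|q_n-z\|^2\big)\\
&+\frac{\rho\lambda}{1+\lambda}D_n^2+\rho\lambda(1+\lambda)\|b_{n+1}-b_n\|^2.
\end{aligned}\tag{3.8}$$

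Each of the five terms on the right is nonnegative, which proves (a). For the rest of the proof, fix $z\in\Upsilon$ and $\hat b=|z|$. Since $V_n\ge0$, each of these five terms is summable.

In particular, $\Delta_n$ and $D_n$ are square summable. Hence so are $y_n-x_n$ and $p_n-y_n=f_n/\rho$. By (3.3) and Lemma 3.4, so are $u_n-y_n$, $v_n-q_n$ and $p_n-v_n$. This proves (b).

The first series in (c) converges by (3.4), (3.8) and (b). For the second, omit the indices and note that

$$\pi\ge\frac{\bar r^4\xi^4}{\|\mathcal T\|^2\bar r^2\xi^2+\eta}\ge\frac{\bar r^4}{\bar r^2+\eta}\cdot\frac{\xi^4}{1+\|\mathcal T\|^2\xi^2}.$$

So $\kappa_{i,n}\psi_i(\xi_{i,n})\le\omega_{i,n}\rho_{i,n}\pi_{i,n}$, which is summable.

Finally, $\{b_n\}$ is coordinatewise nondecreasing by construction. It is bounded because $\rho\lambda\|b_n-\hat b\|^2\le V_1$. Since $|p_n|\le b_{n+1}$, part (d) follows from Lemma 2.3. □

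**Theorem 3.7.** *Fix $\lambda>0$ and parameters satisfying Assumptions 3.1. The following statements are equivalent.*

*(i) Condition (1.4) holds.*

*(ii) Consider any problem (1.1) with $\Upsilon\neq\emptyset$ in which each $U_j$ is quasi-nonexpansive and each $I-U_j$ is closed at zero. For every orthonormal basis of $\mathcal H$ and all starting data, the sequence $\{x_n\}$ of Algorithm 3.2 converges in norm to a point of $\Upsilon$.*

*(iii) Statement (ii) holds for those problems in which all spaces are $\mathbb R^2$ and all operators are linear.*

*Proof.* The implication (ii)$\Rightarrow$(iii) is trivial.

**(i)$\Rightarrow$(ii).** By (1.4), there are infinitely many rounds $\mathcal I_k=[N_k,N_{k+1})$.

*The iterates of a round are close together.* Let $D_k^*=\max_{n\in\mathcal I_k}D_n$. Lemma 3.6(b) gives $D_k^*\to0$. Within a round, each nonzero $D_n$ exceeds twice the preceding nonzero one. Hence $\sum_{n\in\mathcal I_k}D_n\le2D_k^*$, and Lemma 3.4 gives

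$$\|c_n-c_{N_k}\|\le2D_k^*\qquad(n\in\mathcal I_k).$$

For $n\in\mathcal I_k$, the radius $R_n$ equals either $1/k$ or $2D_l$ for some $l\in\mathcal I_k$. Therefore

$$\|q_n-c_n\|\le\max\{R_n,D_n\}\le1/k+2D_k^*.$$

Together with Lemma 3.6(b), these estimates show that

$$\max_{n\in\mathcal I_k}\big(\|x_n-c_{N_k}\|+\|y_n-c_{N_k}\|+\|u_n-c_{N_k}\|+\|p_n-c_{N_k}\|\big)\to0.\tag{3.9}$$

All $p_n$ lie in the compact set $K$ of Lemma 3.6(d). So there are $x^*\in K$ and an infinite set $\mathcal K\subset\mathbb N$ such that $c_{N_k}\to x^*$ as $k\to\infty$ in $\mathcal K$.

*The point $x^*$ is a solution.* Fix $j$, and let $n(k)\in\mathcal I_k$ minimize $\|U_ju_n-u_n\|$ over $\mathcal I_k$. By (3.2) and Lemma 3.6(c),

$$\|U_ju_{n(k)}-u_{n(k)}\|^2\le\sum_{n\in\mathcal I_k}w_{j,n}\|U_ju_n-u_n\|^2\to0.$$

By (3.9), $u_{n(k)}\to x^*$ along $\mathcal K$. Closedness at zero now gives $U_jx^*=x^*$.

Next fix $i$, and let $l(k)\in\mathcal I_k$ minimize $\psi_i(\xi_{i,n})$ over $\mathcal I_k$. The same argument gives $\psi_i(\xi_{i,l(k)})\to0$. The function $\psi_i$ is increasing and vanishes only at $0$, so $\xi_{i,l(k)}\to0$. Since $\bar r=\min\{r,1\}$, this implies

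$$a_{i,l(k)}\to0\qquad\text{and}\qquad a_{i,l(k)}/r_{i,l(k)}\to0.$$

By Lemma 2.2,

$$a_{i,l(k)}/r_{i,l(k)}\in\mathcal B_i\big(\mathcal T_iy_{l(k)}-a_{i,l(k)}\big).$$

By (3.9), $y_{l(k)}\to x^*$ along $\mathcal K$. The graph of $\mathcal B_i$ is closed, so $0\in\mathcal B_i(\mathcal T_ix^*)$. Thus $x^*\in\Upsilon$.

*The whole sequence converges.* Since $x^*\in K$, we have $|x^*|\le b$. Lemma 3.6(a) therefore shows that $V_n(x^*,b)$ is nonincreasing. Along $\mathcal K$, each of $x_{N_k}$, $x_{N_k-1}$, $x_{N_k-2}$ and $c_{N_k}$ tends to $x^*$, and $b_{N_k}\to b$. So $V_{N_k}(x^*,b)\to0$ along $\mathcal K$. By monotonicity, $V_n(x^*,b)\to0$. Lemma 3.5 now gives $x_n\to x^*$.

**(iii)$\Rightarrow$(i).** Suppose that one of the series in (1.4) converges. Then the number $k^*$ of rounds is finite, and $R_n\ge1/k^*$ for all $n$ in every run of the algorithm.

Take all spaces to be $\mathbb R^2$ with the standard basis, and let $\varepsilon\in(0,1)$. Put $\mathcal T_i=I$, $U_j=I$ and $\mathcal B_i=0$, with one exception:

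- If the convergent series is $\sum_nw_{j,n}$, take $U_j=(1-\varepsilon)I$ for this $j$.
- If it is $\sum_n\kappa_{i,n}$, take $\mathcal B_i=\varepsilon G$ for this $i$, where $G$ is the rotation by $\pi/2$.

In both cases $\Upsilon=\{0\}$. Start from $x_{-1}=x_0=x_1=c_1=v\ne0$ and $b_1=(1,1)$.

First consider the uncorrected iteration. Lemmas 3.3 and 3.5 give $E_n(0)\le E_1(0)=\sigma\|v\|^2$. Hence

$$\|x_n\|,\ \|y_n\|,\ \|q_n\|\le C\|v\|,$$

where $C\ge1$ depends only on $\theta,\delta,\rho$. Fix $v$ so that $2C\|v\|\le1/k^*$. Then $\|q_n-v\|\le1/k^*$ and $|q_n|\le b_1$ for all $n$. By induction, Steps 3 and 4 never change $q_n$, $c_n$ or $b_n$. So Algorithm 3.2 coincides with the uncorrected iteration. Note also that $\|y_n\|\le1$.

Put $g_n=y_n-q_n$. We claim that there are numbers $k_n\ge0$ such that

$$0\le\langle g_n,y_n\rangle\le k_n\|y_n\|^2,\qquad\|g_n\|^2\le2k_n\|y_n\|^2,\qquad S_\varepsilon:=\sum_nk_n\to0\ \text{ as }\varepsilon\to0.\tag{3.10}$$

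In the first case $g_n=\varepsilon w_{j,n}y_n$, and we take $k_n=\varepsilon w_{j,n}$.

In the second case, the formula $(I+r\varepsilon G)^{-1}=(I-r\varepsilon G)/(1+r^2\varepsilon^2)$ gives

$$\|a_{i,n}\|^2=\langle a_{i,n},y_n\rangle=\chi_n\|y_n\|^2,\qquad\chi_n=\frac{\varepsilon^2r_{i,n}^2}{1+\varepsilon^2r_{i,n}^2}\le\bar r_{i,n}^{\,2}.$$

Since $\|y_n\|\le1$, we have $\tau_{i,n}\le\rho_{i,n}\chi_n/(\chi_n+\eta_{i,n})\le2$. As $g_n=\omega_{i,n}\tau_{i,n}a_{i,n}$, the inequalities in (3.10) hold with

$$k_n=\omega_{i,n}\rho_{i,n}\frac{\chi_n^2}{\chi_n+\eta_{i,n}}\le\kappa_{i,n}.$$

Each $k_n$ tends to $0$ with $\varepsilon$. So $S_\varepsilon\to0$ by dominated convergence, and the claim is proved.

We have $f_n=-\rho g_n$, so (3.10) gives

$$\sum_n|\langle f_n,y_n\rangle|\le C^2S_\varepsilon\|v\|^2,\qquad\sum_n\|f_n\|^2\le2C^2S_\varepsilon\|v\|^2.$$

Recall that $\Delta_{n+1}=f_n+\theta\Delta_n+\delta\Delta_{n-1}$, with $\Delta_0=\Delta_1=0$. Minkowski's inequality, applied to partial sums, gives

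$$\sum_n\|\Delta_n\|^2\le(1-s)^{-2}\sum_n\|f_n\|^2.$$

Define $\zeta_n=(x_n-\theta x_{n-1}-\delta x_{n-2})/\sigma$. Then $\zeta_1=v$ and $\zeta_{n+1}=\zeta_n+f_n/\sigma$. Consequently,

$$\|\zeta_{n+1}\|^2\ge\|\zeta_n\|^2-\frac2\sigma\Big(|\langle f_n,y_n\rangle|+\|f_n\|\,\|y_n-\zeta_n\|\Big).$$

The vector $y_n-\zeta_n$ is a linear combination of $\Delta_n$ and $\Delta_{n-1}$, with coefficients depending only on $\theta$ and $\delta$. Summing and using the Cauchy–Schwarz inequality, we obtain

$$\|\zeta_n\|^2\ge(1-C'S_\varepsilon)\|v\|^2\qquad(n\ge1),$$

where $C'$ depends only on $\theta,\delta,\rho$. For small $\varepsilon$, the right side is positive. Then $\zeta_n\not\to0$, and hence $x_n\not\to0$. So (iii) fails. □

When the constraints are treated with comparable strength, the envelope alone suffices.

**Corollary 3.8.** *Let Assumptions 3.1 hold, and let the problem be as in Theorem 3.7(ii). Omit Step 3 of Algorithm 3.2, so that $v_n=q_n$. If*

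$$\sum_n\min_{i,j}\{w_{j,n},\kappa_{i,n}\}=\infty,$$

*then $\{x_n\}$ converges in norm to a point of $\Upsilon$. In particular, this holds under (H2) and (H3).*

*Proof.* Lemma 3.6 remains valid with $D_n=0$ and with the term in $c_n$ removed from $V_n$. By part (c) and the hypothesis,

$$\liminf_{n\to\infty}\Big(\sum_j\|U_ju_n-u_n\|^2+\sum_i\psi_i(\xi_{i,n})\Big)=0.$$

Choose a subsequence along which this expression tends to $0$ and $p_n\to x^*\in K$. By part (b), the sequences $x_n$, $x_{n-1}$, $x_{n-2}$, $y_n$ and $u_n$ also tend to $x^*$ along it. As in the proof of Theorem 3.7, closedness gives $x^*\in\Upsilon$. Then $V_n(x^*,b)$ is nonincreasing and tends to $0$ along the subsequence. Hence $x_n\to x^*$. □

## 4. Examples

We first illustrate condition (1.4). We then examine the hypotheses on the operators.

**Example 4.1.** Let the weights and the factors $\rho_{i,n}$ satisfy (H2). Take $r_{i,n}=n^{-a_i}$ and $\eta_{i,n}=n^{-a_i'}$, with $a_i\ge0$ and $a_i'\in\mathbb R$. Then $\kappa_{i,n}$ is of order $\min\{n^{-2a_i},n^{a_i'-4a_i}\}$. So (1.4) holds exactly when

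$$a_i\le\tfrac12\quad\text{and}\quad4a_i-a_i'\le1\qquad\text{for every }i.$$

For constant $\eta_{i,n}$, the critical decay of the resolvent parameters is $n^{-1/4}$. More generally, under (H2) and $\eta_{i,n}\le\bar r_{i,n}^{\,2}$, condition (1.4) becomes the Brézis–Lions condition $\sum_nr_{i,n}^2=\infty$ for each output separately. The different outputs may obtain their divergent sums on disjoint sets of iterations.

The next example shows that (H1) cannot be replaced by continuity for (1.2), even if a Halpern-type anchor with small weights is added. The use of a slowly traversed curve is in the spirit of Hundal's example [12].

**Example 4.2.** *Let $\theta,\delta,\rho$ satisfy Assumptions 3.1(a), and let $0\le\epsilon_n\le\rho/20$. There exist a separable Hilbert space, a continuous quasi-nonexpansive operator $U$ with $F(U)=\{0\}$, a point $v$ and starting points for which the iteration*

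$$x_{n+1}=\epsilon_nv+(1-\epsilon_n)\big[(1-\rho)y_n+\rho Uy_n\big]\tag{4.1}$$

*does not converge weakly and has no weak cluster point in $F(U)$.*

For $\epsilon_n\equiv0$, (4.1) is (1.2) with $U_j=U$ and $\mathcal B_i=0$.

*Proof.* Let $\mathcal H=\mathbb R^3\times L^2(\mathbb R)$, and let $\varphi_\tau(\xi)=(2/\pi)^{1/4}e^{-(\xi-\tau)^2}$. These functions are linearly independent and satisfy $\langle\varphi_\tau,\varphi_{\tau'}\rangle=e^{-(\tau-\tau')^2/2}$. Hence $\|\varphi_\tau-\varphi_{\tau'}\|\le|\tau-\tau'|$. Also $\varphi_\tau\rightharpoonup0$ as $\tau\to\infty$.

Fix $A>(49+32/\rho)/\sigma$ and a large integer $N$. Writing $\nu=n+N$, put

$$x_n=\big(\sqrt{1+A/\nu},\ \cos\log\nu,\ \sin\log\nu,\ \varphi_{\log\nu}\big)\quad(n\ge-1),\qquad v=(4,0,0,0).$$

The weak cluster points of $\{x_n\}$ are the points $(1,\cos\tau,\sin\tau,0)$, $\tau\in\mathbb R$. It remains to construct $U$ so that (4.1) holds. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $n\ge1$.

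For large $N$ and $k\in\{n-1,n,n+1\}$, we have

$$\|\Delta_k\|\le\frac2\nu,\qquad\|2y_n-x_k-x_{k-1}\|\le\frac{12}{\nu},\qquad\|x_k\|^2-\|x_{k-1}\|^2=-\frac{A+o(1)}{\nu^2}.$$

Apply these estimates to the identity

$$2\langle\Delta_k,y_n\rangle=\|x_k\|^2-\|x_{k-1}\|^2+\langle\Delta_k,2y_n-x_k-x_{k-1}\rangle.$$

For large $N$, this gives

$$2\langle f_n,y_n\rangle\le\frac{49-\sigma A}{\nu^2},\qquad\|f_n\|\le\frac4\nu.$$

Put $\beta_n=\epsilon_n/(1-\epsilon_n)\le\rho/19$ and

$$z_n=y_n+\rho^{-1}\big[f_n+\beta_n(x_{n+1}-v)\big].$$

Then (4.1) holds if $Uy_n=z_n$ for all $n\ge1$. Since $\langle x_{n+1}-v,y_n\rangle=-1+o(1)$ and $\|x_{n+1}-v\|^2=11+o(1)$, we find for large $N$ that

$$\rho\big(\|z_n\|^2-\|y_n\|^2\big)\le\frac{49+32/\rho-\sigma A}{\nu^2}+2\beta_n\Big(-1+\frac{11}{19}+o(1)\Big)<0.$$

The points $y_n$ are distinct, by linear independence of the $\varphi_\tau$. They have no norm convergent subsequence, because their last components tend weakly to $0$ while the norms of these components tend to $1$. We can therefore choose radii $\varrho_n\to0$, with $0<\varrho_n<\|y_n\|-\|z_n\|$, such that the closed balls with centres $y_n$ and radii $\varrho_n$ are pairwise disjoint. This family of balls is locally finite. Define

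$$Ux=\sum_{n\ge1}\Big(1-\frac{\|x-y_n\|}{\varrho_n}\Big)^+z_n.$$

Then $U$ is continuous, $Uy_n=z_n$, $U0=0$, and $\|Ux\|<\|x\|$ for $x\neq0$. So $U$ is quasi-nonexpansive with $F(U)=\{0\}$. □

For this operator, Algorithm 3.2 converges in norm to $0$ from all starting data whenever (1.4) holds. The last example shows that some regularity of the operators is indispensable.

**Example 4.3.** *No deterministic method that accesses $U$ only through successive point evaluations converges to a fixed point for every quasi-nonexpansive $U:\mathbb R^2\to\mathbb R^2$.*

*Proof.* We answer the queries of the method while maintaining a nondegenerate closed interval, initially $[0,1]$. At a new query $(\xi_1,\xi_2)$, pass to a nondegenerate closed subinterval that does not contain $\xi_2$. Answer $(\xi_1,\xi_2')$, where $\xi_2'$ is the point of this subinterval nearest to $\xi_2$. A repeated query receives its earlier answer.

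Let $\tau$ belong to all the intervals, and let $z$ be either $(0,\tau)$ or $(1,\tau)$. Define $U_z$ by the recorded answers at the queried points, and by $U_zx=z$ elsewhere. The point $z$ is never queried. Every answer differs from its query and is no farther from $z$. Hence $U_z$ is quasi-nonexpansive and $F(U_z)=\{z\}$.

The method produces the same output for both choices of $z$. It therefore fails for at least one of them. □

## 5. Discussion

Relative to [15, Theorem 3.5], Theorem 3.7 replaces weak convergence by norm convergence and demiclosedness by closedness. It also replaces the lower bounds in (H2), and all of (H3), by a necessary and sufficient condition. These gains concern the corrected method. By Example 4.2, the conclusion is false for (1.2) itself under the weaker hypothesis on the operators. Under (H2) and (H3), Corollary 3.8 shows that one extra vector is enough.

The result has some limits. Step 4 requires coordinates in an orthonormal basis, and the limit point may depend on this basis and on $\lambda$. We do not claim that the limit is the solution nearest to the starting point, or that (3.1) is optimal. We do not know whether a method with fixed memory can dispense with demiclosedness using only linear combinations and inner products of the vectors it has computed.
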